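\documentclass[10pt,nofootinbib,onecolumn,amsfonts,amssymb,amsmath,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\let\Re\relax \DeclareMathOperator{\Re}{Re}
\let\Im\relax \DeclareMathOperator{\Im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hz}{\mathfrak{h}_0}

\begin{document}
\title{Rigidity of the Scalar Attenuation of the Bures Metric\\ for Noisy Quantum Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
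Global depolarizing noise multiplies the Bures metric of every variational circuit by a single number, which allows the clients of a quantum federation to share one natural-gradient preconditioner.
We ask which other noise has this property, and we answer the question for three noise models in arbitrary finite dimension.
An arbitrary channel that acts after every circuit layer has the property only if it is constant or is depolarizing up to a unitary or antiunitary symmetry.
For Markovian noise that acts on the prepared state there are exactly two solutions, namely depolarization and uniform amplitude damping toward one state.
For a fixed error that occurs with a client-dependent probability, in dimension at least three, three clients with distinct rates already force the error to be depolarizing.
We also classify the individual channels with the property when they act on a qubit or have a pure output.
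The two Markovian solutions can have identical Bures metrics on every circuit, and the mean Uhlmann curvature separates them.
\end{abstract}

\maketitle

\section{Introduction}
The quantum natural gradient trains a variational circuit by preconditioning the gradient with the metric of the states that the circuit prepares~\cite{Stokes20}.
On noisy hardware the states are mixed, and the appropriate metric is the Bures metric~\cite{Koczor22}.
This metric depends nonlinearly on the noise, and devices that run the same circuit need in general different preconditioners.

The difficulty is most visible in quantum federated learning, where many devices train one model.
Emori, Uchihara and Tokunaga~\cite{Emori26} base a federated method on the Bures metric and the mean Uhlmann curvature.
Their protocol relies on the fact that global depolarizing noise of rate $p$ multiplies the noiseless metric by a number $\kappa(p)$.
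The server can therefore broadcast one metric, which each client rescales.
They remark that the correction becomes a matrix for non-global noise, and they do not ask for which noise it remains a scalar.
That is the question of this paper, and we call such noise \emph{scalar}.

Earlier work supplies examples.
Zhong \emph{et al.}~\cite{Zhong13} computed the quantum Fisher information of standard qubit channels, and their Table~I shows that both depolarization and zero-temperature amplitude damping attenuate the polar and azimuthal information by a common factor.
The isotropy of depolarization has recently been contrasted with the anisotropy of dephasing in kernel learning~\cite{Kernel26}.
The closest classification results are Wigner's theorem~\cite{Bargmann64} and Moln\'ar's theorem on fidelity-preserving maps~\cite{Molnar01}, in which no information is lost.
For measurements, a related isotropy condition is known as universal Fisher symmetry~\cite{Li16,Zhu18}.
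We know of no earlier classification of scalar noise.

\paragraph{Contributions.}
(i) We show that uniform amplitude damping is scalar in every dimension, and we compute its curvature.
(ii) We classify the scalar channels that have a pure output, and all scalar qubit channels.
(iii) We classify the channels that remain scalar when they act after every layer of a circuit (Theorem~\ref{thm:layers}).
(iv) We classify scalar Markovian noise (Theorem~\ref{thm:markov}), with no assumption of unitality, detailed balance, or a faithful stationary state.
(v) We prove that three distinct client error rates suffice to single out depolarization (Theorem~\ref{thm:rates}).
The attenuation factor is allowed to depend on the state throughout, and its constancy is part of each conclusion.

\section{Preliminaries}

\subsection{Mixed-state geometric tensor of a channel}
A channel $\Phi$ is a completely positive trace-preserving map from the $N\times N$ matrices to themselves, with $N\ge2$.
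We write $\calK$ for the span of its Kraus operators and $\Ad_U(X)=UXU^\dagger$.
The \emph{traceless part} of $\Phi$ is its restriction to the space $\hz$ of traceless Hermitian matrices, which carries the Hilbert--Schmidt inner product.

For a unit vector $\psi$ and a tangent vector $v\perp\psi$ we put
\begin{equation}
P=\psi\psi^\dagger,\qquad \dot P_v=v\psi^\dagger+\psi v^\dagger,\qquad
\rho=\Phi(P),\qquad \dot\rho_v=\Phi(\dot P_v).
\end{equation}
Let $S_v$ be a Hermitian solution of $\dot\rho_v=S_v\rho+\rho S_v$, that is, half the symmetric logarithmic derivative.
The mixed-state geometric tensor is $Q(v,w)=\Tr\rho S_vS_w$.
Its real part is the Bures metric, and its imaginary part is the mean Uhlmann curvature up to a constant~\cite{Carollo20}.
Without noise $Q(v,w)=v^\dagger w$, and the two parts are the Fubini--Study metric and the Berry curvature.

In an eigenbasis of $\rho$ with eigenvalues $\lambda_i$, the metric $g_\psi(v)=Q(v,v)$ is
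\begin{equation}
g_\psi(v)=q_\rho(\dot\rho_v),\qquad
q_\rho(X)=\frac12\sum_{\lambda_i+\lambda_j>0}\frac{|X_{ij}|^2}{\lambda_i+\lambda_j}.
\label{eq:q}
\end{equation}
Completing the square gives the standard variational form (see, for example, Ref.~\cite{Faist23})
\begin{equation}
g_\psi(v)=\max_{S=S^\dagger}\big\{\Tr S\dot\rho_v-\Tr\rho S^2\big\}.
\label{eq:var}
\end{equation}
For a qubit with Bloch vector $r$ and $s=\sqrt{1-|r|^2}>0$ one has $2S_v=\dot s_v/s+(\dot r_v-r\dot s_v/s)\cdot\vec\sigma$, hence
\begin{equation}
4Q(v,w)=\dot r_v\cdot\dot r_w+\dot s_v\dot s_w+\ii\,r\cdot(\dot r_v\times\dot r_w).
\label{eq:bloch}
\end{equation}
The real part is the round metric of the hemisphere of points $(r,s)\in S^3$~\cite{Hubner92}.

\subsection{Scalar channels}
We call $\Phi$ \emph{scalar} if for every $\psi$ there is a number $\kappa(\psi)\ge0$ with
\begin{equation}
g_\psi(v)=\kappa(\psi)\,|v|^2\qquad\text{for all }v\perp\psi .
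\end{equation}
Equivalently, for every ansatz the noisy metric is a pointwise multiple of the noiseless one.
For $\kappa>0$ this says that the trace-normalized preconditioner of Ref.~\cite{Emori26} is unaffected by the noise.
It places no condition on the gradient of the loss.

For the depolarizing map $\calD_p(X)=(1-p)X+p\Tr(X)\openone/N$ one has $S_v=(1-p)\dot P_v/(1-p+2p/N)$, and therefore
\begin{equation}
Q(v,w)=\frac{(1-p)^2}{1-p+2p/N}\Re v^\dagger w+\ii\,\frac{(1-p)^3}{(1-p+2p/N)^2}\Im v^\dagger w .
\label{eq:depol}
\end{equation}
This holds for every real $p$ for which $\calD_p$ is positive, and the first coefficient is the factor $\kappa(p)$ of Ref.~\cite{Emori26}.

\section{Scalar channels beyond depolarization}

\subsection{Uniform amplitude damping}
Fix a unit vector $e_0$, and put $P_0=e_0e_0^\dagger$ and $T=\openone-P_0$.
For $\eta\in[0,1]$ define
\begin{equation}
\calA_\eta(X)=K_\eta XK_\eta+(1-\eta)\Tr(TX)\,P_0,\qquad K_\eta=P_0+\sqrt\eta\,T .
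\end{equation}
This channel describes equal energy relaxation of $N-1$ qubits, or equal photon loss in $N-1$ modes, on the sector with at most one excitation.

\begin{proposition}[Geometric tensor under uniform damping]
\label{prop:ad}
For the channel $\calA_\eta$ and every $\psi$, with $v_0=e_0^\dagger v$ and $w_0=e_0^\dagger w$,
\begin{equation}
Q(v,w)=\eta\,v^\dagger w-2\ii\,\eta(1-\eta)\Im(\bar v_0w_0).
\label{eq:adQ}
\end{equation}
In particular $\calA_\eta$ is scalar with $\kappa=\eta$.
\end{proposition}

\begin{proof}
The cases $\eta=0,1$ are immediate, so let $0<\eta<1$.
Up to a phase, $\psi=\sqrt{1-y}\,e_0+\sqrt y\,e_1$ with a unit vector $e_1\perp e_0$.
If $y=0$, then $\rho=P$, $\dot\rho_v=\sqrt\eta\,\dot P_v$ and $v_0=0$, which gives the claim.

If $y>0$, then $\rho=\varphi\varphi^\dagger+(1-\eta)yP_0$ with $\varphi=K_\eta\psi$ is invertible on the plane $E$ spanned by $e_0,e_1$, and $\varphi^\dagger\rho^{-1}\varphi=1$.
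For $v\perp E$ we can take $S_v=\sqrt\eta\,(v\varphi^\dagger\rho^{-1}+\rho^{-1}\varphi v^\dagger)$, hence $Q(v,w)=\eta\,v^\dagger w$ on $E^\perp$.
For $v\in E$ we can take $S_v$ supported on $E$, and the cross terms vanish.

Within $E$ the input Bloch vector $n$, with $n_z=1-2y$, is mapped to
\[
r=(\sqrt\eta\,n_x,\ \sqrt\eta\,n_y,\ \eta n_z+1-\eta),\qquad s=\sqrt{\eta(1-\eta)}\,(1-n_z).
\]
By Eq.~\eqref{eq:bloch} the real part of $v^\dagger w$ is multiplied by $\eta$, and the imaginary part by $\eta^2+\eta(1-\eta)n_z=\eta-2\eta(1-\eta)y$.
Since $\bar v_0w_0=y\,v^\dagger w$ for tangent vectors in $E$, this is Eq.~\eqref{eq:adQ}.
\end{proof}

A damped client with $\eta=\kappa(p)$ and a depolarized client of rate $p$ thus have the same Bures metric for every ansatz at every parameter value.
This is so even though the first prepares states of rank at most two and the second prepares states of full rank.

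\subsection{Two classifications of individual channels}

\begin{proposition}[Channels with a pure output]
\label{prop:pure}
A scalar channel that maps some state to a pure state has the form $\Ad_U\circ\calA_\eta\circ\Ad_V$ with unitaries $U,V$.
If it fixes $P_0$, one can take $V=\openone$ and $Ue_0=e_0$.
\end{proposition}

\begin{proposition}[Qubit channels]
\label{prop:qubit}
A qubit channel is scalar if and only if, after orthogonal changes of the input and output Bloch frames, it acts as
\begin{equation}
r=(n_x\cos\beta,\ n_y\cos\beta,\ n_z\cos\alpha\cos\beta+\sin\alpha\sin\beta),\qquad 0\le\alpha\le\beta\le\pi/2 .
\label{eq:qubit}
\end{equation}
Every map \eqref{eq:qubit} is a channel, and it has $\kappa=\cos^2\beta$.
\end{proposition}

The family \eqref{eq:qubit} interpolates between depolarization ($\alpha=0$) and amplitude damping ($\alpha=\beta$).
Its members map the pure states onto the round two-spheres of the Bures hemisphere.
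The proofs are given in Appendices~\ref{app:pure} and \ref{app:qubit}.

\section{Rigidity analysis}

\subsection{Noise after every layer}
We first let the same noise act after each layer of a circuit.
The parameters of the first layer then see an alternating sequence of noise and gates.

\begin{theorem}[Layerwise noise]
\label{thm:layers}
Let $\Phi$ be an arbitrary channel.
The circuits $\Phi\circ\Ad_{U_L}\circ\cdots\circ\Phi\circ\Ad_{U_1}$ are scalar for all $L\ge1$ and all unitaries $U_1,\dots,U_L$ if and only if $\Phi$ is constant on states or
\begin{equation}
\Phi(X)=\calD_p(UXU^\dagger)\qquad\text{or}\qquad\Phi(X)=\calD_p(UX^{\!\top}U^\dagger)
\label{eq:layers}
\end{equation}
for some unitary $U$ and some real $p$.
\end{theorem}

The proof, in Appendix~\ref{app:layers}, uses deep circuits.
Their outputs cluster near one state, where the Bures metric becomes a fixed quadratic form.
Appendix~\ref{app:weak} develops this limit.

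\subsection{Markovian noise}
We next let the prepared state evolve under a time-independent Lindblad generator $\calL$~\cite{GKS76}, with the duration $t$ as the noise strength.

\begin{theorem}[Markovian dichotomy]
\label{thm:markov}
Suppose that $e^{t\calL}$ is scalar for infinitely many $t$ in a bounded subinterval of $[0,\infty)$.
Then there are $\gamma\ge0$ and a Hamiltonian $H$ such that one of the following holds for all $t\ge0$.

\textup{(a)} $e^{t\calL}=\Ad_{e^{-\ii Ht}}\circ\calD_p$ with $p=1-e^{-\gamma t}$.

\textup{(b)} $e^{t\calL}=\Ad_{e^{-\ii Ht}}\circ\calA_\eta$ with $\eta=e^{-\gamma t}$, for a unit vector $e_0$ with $He_0=0$.

\noindent Conversely, both families are scalar at all times.
\end{theorem}

The proof is given in Appendix~\ref{app:markov}.
The theorem has the following two consequences.

\begin{corollary}[Curvature and locality]
\textup{(i)} For $N\ge3$, the metric and the curvature of $e^{t\calL}$ are both pointwise multiples of their noiseless values at all times if and only if $\calL$ is of type \textup{(a)}.

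\textup{(ii)} On a register of qubits, suppose that each jump operator acts trivially on at least one qubit and that $\calL$ is not purely Hamiltonian.
Then $e^{t\calL}$ is scalar for only finitely many $t$ in any bounded interval.
\end{corollary}

\begin{proof}
(i) Type (a) has the property by Eq.~\eqref{eq:depol}.
For type (b) with $\gamma t>0$ and $P\ne P_0$, the proof of Proposition~\ref{prop:ad} gives different curvature factors on $E$ and on $E^\perp$.

(ii) The span of the traceless parts of the jump operators is determined by $\calL$~\cite{GKS76}, and here it is orthogonal to all Pauli strings of full weight.
For type (a) with $\gamma>0$ this span contains all traceless matrices.
For type (b) it is $\{e_0a^\dagger:a\perp e_0\}$, and orthogonality would make $e_0$ an eigenvector of every string of full weight.
This is impossible because two such strings anticommute.
\end{proof}

\subsection{Clients with different error rates}
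Finally we let all clients suffer the same error channel $\mathcal E$ with different probabilities.
Here a finite federation is already rigid.

\begin{theorem}[Three clients force depolarization]
\label{thm:rates}
Let $N\ge3$ and let $\mathcal E$ be an arbitrary channel.
If $(1-p)\,\id+p\,\mathcal E$ is scalar for three distinct $p\in(0,1)$, then $\mathcal E=\calD_{p'}$ for some $p'$.
\end{theorem}

The number three does not depend on the dimension, and the rates may be arbitrarily small.
The reason is that changing $p$ perturbs the output, up to normalization, by a matrix of rank one.
The metric then has at most $2N-1$ poles as a function of $p$, counted with multiplicity, and isotropy in $2N-2$ directions forces all but one of them to coincide.
Appendix~\ref{app:rates} gives the proof.

\section{Conclusion and outlook}
We have determined when the effect of noise on the Bures metric is a scalar in three noise models.
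Depolarization is essentially the only solution for layerwise noise and for stochastic errors with heterogeneous rates.
Markovian noise on the prepared state admits exactly one more solution, uniform amplitude damping.
No metric data distinguish these two solutions at equal attenuation, whereas the curvature \eqref{eq:adQ} does.

One case remains open.
We have not classified the individual scalar channels in dimension $N\ge3$ that have no pure output.
We do not know whether they are all constant or of the form \eqref{eq:layers}, or whether the qubit family \eqref{eq:qubit} has a higher-dimensional analogue.

\appendix

\section{Rank drops and proof of Proposition~\ref{prop:pure}}
\label{app:pure}
The quantum Fisher information can jump where the rank of a state changes~\cite{Safranek17}.
The next lemma shows that such a jump affects the directions $w$ and $\ii w$ differently and is therefore excluded for a scalar channel.
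It uses the standard splitting of the tangent space of a purification~\cite{Uhlmann91,Fujiwara08}.

\begin{lemma}[No jumps]
\label{lem:jump}
Let $\Phi$ be scalar.
If $K\in\calK$ and $K\psi=0$ for a unit vector $\psi$, then the range of $K$ lies in $\supp\Phi(P)$.
Moreover, $\kappa(\psi)$ is continuous.
\end{lemma}

\begin{proof}
Let $W(x)$ be the matrix whose columns are $K_jx$ for Kraus operators $K_j$, and let $W=W(\psi)$.
Let $\Pi$ and $\Pi'$ project onto $\ker W^\dagger$ and $\ker W$.
For the inner product $\Re\Tr X^\dagger Y$, the singular-value decomposition of $W$ shows that the matrix space is the orthogonal sum of
\[
\mathsf H=\{SW:S^\dagger=S\},\qquad \mathsf V=\{WB:B^\dagger=-B\},\qquad \mathsf C=\{\Pi X\Pi'\}.
\]
With $\pi$ the projection onto $\mathsf H$, Eq.~\eqref{eq:var} gives
\begin{equation}
g_\psi(v)=\max_S\big\{\|W(v)\|^2-\|W(v)-SW\|^2\big\}=\|\pi W(v)\|^2\le\min_B\|W(v)-WB\|^2 .
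\label{eq:two}
\end{equation}

Fix a unit vector $w\perp\psi$, and put $Y=W(w)$ and $Z=\Pi Y\Pi'$.
Let $\psi_\epsilon=\psi\cos\epsilon+w\sin\epsilon$ and $w_\epsilon=\partial_\epsilon\psi_\epsilon$.
At $\psi_\epsilon$ we test the maximum in \eqref{eq:two} with $S+\Pi/\sin\epsilon$, whose product with $W(\psi_\epsilon)$ tends to $SW+\Pi Y$.
Since $\Pi Y-Z\in\mathsf H$, optimizing over $S$ gives
\[
\liminf_{\epsilon\to0}g_{\psi_\epsilon}(w_\epsilon)\ge\|Y\|^2-\|(1-\pi)Y-Z\|^2=g_\psi(w)+\|Z\|^2 .
\]
We test the minimum in \eqref{eq:two} with $B+\ii\Pi'/\sin\epsilon$.
Since $\ii Y\Pi'\perp\mathsf H$ and $\ii Y(\openone-\Pi')\perp\mathsf C$,
\[
\limsup_{\epsilon\to0}g_{\psi_\epsilon}(\ii w_\epsilon)\le\min_B\|\ii Y(\openone-\Pi')-WB\|^2=\|\pi(\ii Y)\|^2=g_\psi(\ii w).
\]
For a scalar channel these two inequalities yield $\kappa(\psi)+\|Z\|^2\le\kappa(\psi)$, hence $Z=0$.

If $K=\sum_jc_jK_j$ annihilates $\psi$, then $c\in\ker W$ and $\Pi Kw=\Pi Yc=Zc=0$ for all $w\perp\psi$, which is the first claim.
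Because $Z=0$, the inequality in \eqref{eq:two} is an equality.
Thus $g$ is both a supremum and an infimum of continuous functions of $(\psi,v)$, and it is continuous.
\end{proof}

We now prove Proposition~\ref{prop:pure}.
If some state has a pure output, then so does a pure state, and after unitary rotations $\Phi(P_0)=P_0$.
A unitary mixing of the Kraus operators gives $K_0e_0=e_0$ and $K_je_0=0$ for $j\ge1$.
By Lemma~\ref{lem:jump}, $K_j=e_0a_j^\dagger$ with $a_j\perp e_0$.
Applying $\sum_jK_j^\dagger K_j=\openone$ to $e_0$ gives $K_0^\dagger e_0=e_0$, and $K_0$ therefore preserves $e_0^\perp$.
At $\psi=e_0$ we obtain $g_\psi(v)=|K_0v|^2$, which must equal $\eta|v|^2$ with $\eta=\kappa(e_0)$.
Hence $K_0=UK_\eta$ for a unitary $U$ that fixes $e_0$, and trace preservation gives $\sum_ja_ja_j^\dagger=(1-\eta)T$.
This is $\Phi=\Ad_U\circ\calA_\eta$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:qubit}}
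\label{app:qubit}
Let $\Phi$ be a scalar qubit channel.
If it has a pure output, Proposition~\ref{prop:pure} gives $\alpha=\beta$.
Otherwise $s>0$ on the whole Bloch sphere, and we show that $s$ is an affine function of $n$.

The complex tangent vector $v\psi^\dagger=(\dot P_v-\ii\dot P_{\ii v})/2$ is null for the bilinear extension of the Fubini--Study metric, and hence for that of $g$.
Writing $\Phi(v\psi^\dagger)=\zeta\cdot\vec\sigma/2$, we obtain $s^2\,\zeta\cdot\zeta+(r\cdot\zeta)^2=0$ from Eq.~\eqref{eq:bloch}.
The polynomial $\Delta(x,y)=4\det\Phi(xy^{\!\top})$ has bidegree $(2,2)$ and satisfies
\[
\Delta(\psi+tv,\bar\psi)=s^2-2t\,r\cdot\zeta-t^2\,\zeta\cdot\zeta .
\]
The discriminant of the binary form $\Delta(\cdot,y)$ therefore vanishes for every $y$.
By Gauss's lemma, every irreducible factor of $\Delta$ that involves $x$ has even multiplicity.
The symmetry $\overline{\Delta(x,y)}=\Delta(\bar y,\bar x)$ gives the same conclusion for $y$.
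Hence $\Delta$ is the square of a bilinear form, and $s$ is affine in $n$.

We can now write $(r,s)=Cn+d$ with a $4\times3$ matrix $C$, and Eq.~\eqref{eq:bloch} becomes $4g=|C\dot n|^2$.
This form is isotropic on every plane, hence $C^{\!\top}C=\kappa\openone$.
The identity $|Cn+d|=1$ gives $C^{\!\top}d=0$ and $|d|^2=1-\kappa$.
Put $\kappa=\cos^2\beta$, and choose the output frame so that $d=\sin\beta\,(0,0,\sin\alpha,\cos\alpha)$ with $0\le\alpha<\pi/2$.
Choose the input frame so that the columns of $C$ are $\cos\beta$ times $(1,0,0,0)$, $(0,1,0,0)$ and $(0,0,\cos\alpha,-\sin\alpha)$.
This is Eq.~\eqref{eq:qubit}, and $s>0$ everywhere means $\alpha<\beta$.

Conversely, these $C$ and $d$ give a scalar map for $\alpha<\beta$, and Proposition~\ref{prop:ad} covers $\alpha=\beta$.
Positivity of the Choi matrix of \eqref{eq:qubit} amounts to $\cos(\beta-\alpha)\le1$ and $(\cos\alpha+\cos\beta)^2\ge4\cos^2\beta$, both of which hold. \hfill$\square$

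\section{Weak-signal limits}
\label{app:weak}

\begin{lemma}[Leading order]
\label{lem:lead}
Let $\Psi_n$ be scalar channels that converge to the constant channel with output $\sigma$, and suppose that all their outputs are supported in $\supp\sigma$.
Suppose that their traceless parts $A_n$ satisfy $c_nA_n\to B\ne0$ for some numbers $c_n>0$.
Then $q_\sigma(BX)=k\Tr X^2$ on $\hz$ for some $k>0$.
In particular, $B$ is invertible and $\sigma$ has full rank.
\end{lemma}

\begin{proof}
The form $q(X)=q_\sigma(BX)$ satisfies $q(\dot P_v)=\lim_nc_n^2\,q_{\Psi_n(P)}(A_n\dot P_v)$, hence $q(\dot P_v)=k(\psi)\Tr\dot P_v^2$ for some function $k$.
The traceless Hermitian matrices on a two-dimensional subspace form a copy of $\mathbb R^3$, and every plane in it is tangent to the Bloch sphere at some point.
Any two planes intersect, hence $k$ is constant on this sphere and $q(X)=k\Tr X^2$ on this $\mathbb R^3$.

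Any two pure states lie on a common Bloch sphere.
Thus $k$ is constant, and $q(X)-k\Tr X^2$ vanishes on all differences of pure states.
Its polar form then vanishes on all pairs $P-P_0$, $P'-P_0$, and these matrices span $\hz$.
We have $k>0$ because $B\ne0$.
Finally, $B$ maps $\hz$ injectively to traceless matrices supported on $\supp\sigma$, which requires $\supp\sigma=\bbC^N$.
\end{proof}

For an orthogonal map $O$ of $\hz$, write $\Psi_{\epsilon,O}(\rho)=\openone/N+\epsilon\,O(\rho-\openone/N)$.

\begin{lemma}[Higher orders]
\label{lem:group}
Let $\mathbb G$ be a compact group of orthogonal maps of $\hz$.
Suppose that for each $O\in\mathbb G$ there are $O_n\to O$ in $\mathbb G$ and $0<\epsilon_n\to0$ such that every $\Psi_{\epsilon_n,O_n}$ is scalar.
Then the identity component of $\mathbb G$ lies in $\Ad U(N)$.
\end{lemma}

\begin{proof}
Fix $\psi$.
Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M=O(P-\openone/N)$, and write $X=O\dot P_v$ in an eigenbasis of $M$.
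For $\epsilon<1/N$, Eq.~\eqref{eq:q} gives
\[
g_\psi(v)=\frac{N\epsilon^2}{4}\sum_{k\ge0}\Big(-\frac{N\epsilon}{2}\Big)^kh_k(O,v),\qquad
h_k(O,v)=\sum_{i,j}(\mu_i+\mu_j)^k|X_{ij}|^2 .
\]
Each $h_k$ is a polynomial in $O$, and $|h_k|\le2^{k+1}|v|^2$.
Suppose that $h_0,\dots,h_{k-1}$ are multiples of $|v|^2$ throughout $\mathbb G$.
For unit tangent vectors $v,v'$, the difference $h_k(O_n,v)-h_k(O_n,v')$ is then bounded by a constant times $\epsilon_n$, and $h_k(O,\cdot)$ is a multiple of $|v|^2$ as well.
By induction this holds for all $k$.
By polynomial interpolation, the form $\sum_{\mu_i+\mu_j=\nu}|X_{ij}|^2$ is a multiple of $|v|^2$ for each number $\nu$.

Let $O$ be close to the identity.
Uniformly in $\psi$, the sums $\mu_1+\mu_j$ with $j>1$ are then separated from $2\mu_1$ and from the sums with both indices above $1$, and $\sum_{j>1}|X_{1j}|^2$ is close to $|v|^2$.
For some $\nu$, the sum of $|X_{1j}|^2$ over the $j>1$ with $\mu_1+\mu_j=\nu$ is therefore a positive multiple of $|v|^2$.
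This form has real rank $2N-2$, and each term has rank at most two, hence $\mu_2=\dots=\mu_N$.
Since $O$ preserves the norm, $M=P'-\openone/N$ for a pure state $P'$.

Thus $O$ maps pure states to pure states and preserves transition probabilities.
By Wigner's theorem~\cite{Bargmann64} it is a unitary or antiunitary conjugation.
A neighborhood of the identity generates the identity component, and connectedness excludes the antiunitary case.
\end{proof}

\section{Proof of Theorem~\ref{thm:layers}}
\label{app:layers}
For the channels \eqref{eq:layers} every circuit is again of that form, and it is scalar by Eq.~\eqref{eq:depol}.
Constant channels give $\kappa=0$.
For the converse, let $\Phi$ be neither constant nor unitary, and let $A$ be its traceless part.

\paragraph{Step 1 (circuits with a small nonzero signal).}
The Choi matrix $J$ of $\Phi$ has trace $N$ and rank at least two.
In the Frobenius norm, $\|A\|_F^2+1\le\|\Phi\|_F^2=\Tr J^2<N^2$, hence $\theta=\|A\|_F^2/(N^2-1)$ lies in $(0,1)$.
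Irreducibility of the adjoint representation gives
\begin{equation}
\int\|A\Ad_UB\|_F^2\,\mathrm dU=\theta\,\|B\|_F^2
\label{eq:avg}
\end{equation}
for every linear map $B$ of $\hz$, and by connectedness some $U$ attains the mean.
There are therefore circuits $\Psi_n$ whose traceless parts $A_n$ are nonzero and tend to zero.
Along a subsequence, $\Psi_n$ tends to a constant channel with output $\sigma_0$, and $A_n/\|A_n\|_F\to B_0\ne0$.

\paragraph{Step 2 (a limit of full rank).}
All outputs of $\Phi$ are supported in $R=\calK\bbC^N$, and a state with support $E$ is mapped to one with support $\calK E$.
For each $1\le k\le N$ some $k$-dimensional $E$ satisfies $\dim\calK E\ge\min\{k+1,\dim R\}$.
For $k=1$ this holds because otherwise all pure states have pure outputs, and Proposition~\ref{prop:pure} then makes $\Phi$ constant or unitary.
For the induction step, if $\calK E\ne R$ we add a vector $x$ with $\calK x\not\subset\calK E$.

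Consequently a circuit $\Theta$ with $N$ layers can be chosen so that $\Theta(\sigma_0)$ has support $R$.
By Eq.~\eqref{eq:avg} it can also be chosen so that its traceless part satisfies $A_\Theta B_0\ne0$.
Each condition is the nonvanishing of a real-analytic function on the connected manifold $U(N)^N$, and both can be met at once.
Lemma~\ref{lem:lead}, applied to $\Theta\circ\Psi_n$, shows that $\sigma=\Theta(\sigma_0)$ has full rank and that $B=A_\Theta B_0$ is invertible.
In particular $R=\bbC^N$, and $\Phi$ is an invertible linear map.

\paragraph{Step 3 (the channel is unital).}
Let $\tau=U\sigma U^\dagger$.
Applying Lemma~\ref{lem:lead} also to $\Phi\circ\Ad_U\circ\Theta\circ\Psi_n$ and comparing the two conclusions, we find
\begin{equation}
q_{\Phi(\tau)}(AX)=c(\tau)\,q_\tau(X)\qquad(X\in\hz)
\label{eq:orbit}
\end{equation}
with $c(\tau)>0$.
By the Cauchy--Schwarz inequality, $\max_{X\in\hz}(\Tr XY)^2/q_\tau(X)=4\Var_\tau(Y)$ for Hermitian $Y$.
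The dual of \eqref{eq:orbit} is therefore $\Var_\tau(\Phi^*Y)=c(\tau)\Var_{\Phi(\tau)}(Y)$, or
\begin{equation}
\Tr\tau D(Y)=h(\tau)\Var_\tau(\Phi^*Y),\qquad D(Y)=\Phi^*(Y^2)-(\Phi^*Y)^2,\quad h=c^{-1}-1 .
\label{eq:dual}
\end{equation}
When $\Phi^*Y$ runs through an orthonormal basis of the Hermitian matrices, the variances sum to $N-\Tr\sigma^2$.
Hence $h$ is the restriction of a linear function to the unitary orbit of $\sigma$.

Suppose that $\sigma$ has two distinct eigenvalues.
Its orbit then contains a circle $\tau_0+a(\sigma_z\cos\vartheta+\sigma_x\sin\vartheta)$, where $a\ne0$, the Pauli matrices act on a plane, and $\tau_0$ is a multiple of the identity on that plane.
Choose $\Phi^*Y=\sigma_z$.
The variance in \eqref{eq:dual} is a trigonometric polynomial in $\vartheta$ of degree exactly two, $h$ is a trigonometric polynomial, and the left side has degree at most one.
Hence $h=0$ on the circle.
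Since $D(Y)\ge0$ and $\tau$ has full rank, $D(Y)=0$ for all Hermitian $Y$.
A unital completely positive map with this property is a $*$-homomorphism~\cite{Choi74}, and $\Phi$ would be unitary.

Therefore $\sigma=\openone/N$.
The same argument for the circuits $\Phi\circ\Theta\circ\Psi_n$ gives $\Phi(\sigma)=\openone/N$.
Equation~\eqref{eq:orbit} now says that $A=\lambda O$ with $O$ orthogonal and $\lambda=\sqrt\theta<1$.

\paragraph{Step 4 (the orthogonal part).}
Let $\mathbb G$ be the closure of the set of products $O'=O\Ad_{U_L}\cdots O\Ad_{U_1}$.
It is a closed subsemigroup of a compact group, and hence a group.
Arbitrarily high powers of $O$ approach the identity.
Thus $\mathbb G$ contains $\Ad U(N)$, and each of its elements is a limit of products with $L\to\infty$.
The corresponding circuits are $\Psi_{\lambda^L,O'}$, and Lemma~\ref{lem:group} shows that $\Ad U(N)$ is the identity component of $\mathbb G$.

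It follows that $O$ normalizes $\Ad U(N)$.
Every automorphism of $\mathfrak{su}(N)$ is inner up to complex conjugation, which is implemented on $\hz$ by transposition.
Since the adjoint representation is absolutely irreducible, Schur's lemma gives $OX=\pm UXU^\dagger$ or $OX=\pm UX^{\!\top}U^\dagger$.
This is Eq.~\eqref{eq:layers} with $1-p=\pm\lambda$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}
The converse follows from Eq.~\eqref{eq:depol} and Proposition~\ref{prop:ad}.
We write $\Phi_t=e^{t\calL}$.

\paragraph{Step 1 (extension to all times).}
Fix $\psi$ and two unit tangent vectors $v,v'$.
In coordinates, Eq.~\eqref{eq:var} reads $g_t(v)=\max_x\{b(t)\cdot x-x^{\!\top}M(t)x\}$, where $b$ and the symmetric matrix $M$ are entire in $t$.
Let $M_I$ be a largest principal submatrix whose determinant is not identically zero.
For $t\ge0$ outside the discrete zero set of this determinant, $M$ and $M_I$ have the same rank, and $g_t(v)=\frac14b_I^{\!\top}M_I^{-1}b_I$.
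Hence $g_t(v)-g_t(v')$ agrees there with a meromorphic function, which vanishes identically by the hypothesis.
The function $g_t(v)$ is lower semicontinuous by \eqref{eq:var} and nonincreasing by monotonicity of the Bures metric.
It is therefore right-continuous, and $\Phi_t$ is scalar for every $t\ge0$.

Choose a minimal nonzero subspace $R$ such that states supported in $R$ remain supported in $R$ at all times, and put $m=\dim R$.

\paragraph{Step 2 (the case $m=1$).}
Let $e_0$ span $R$.
Proposition~\ref{prop:pure} gives $\Phi_t=\Ad_{U_t}\circ\calA_{\eta_t}$ with $U_te_0=e_0$.
For $v\perp e_0$ we have $\Phi_t(ve_0^\dagger)=\sqrt{\eta_t}\,U_tv\,e_0^\dagger$, and $\sqrt{\eta_t}\,U_t$ is a continuous semigroup $e^{tC}$ on $e_0^\perp$.
Its members are multiples of unitaries, hence $C+C^\dagger=-\gamma\openone$.
This is type (b).

\paragraph{Step 3 (the dynamics on $R$ for $m\ge2$).}
The restriction of $\Phi_t$ to $R$ is scalar and has no proper invariant subspace.
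A finite-dimensional Markov semigroup without a proper invariant subspace converges to a constant channel whose output $\sigma$ has full rank~\cite[Proposition~7.5]{Wolf12}.
Let $A_t$ be the traceless part of the restriction.
By Lemma~\ref{lem:lead} on $R$, every limit point of $A_t/\|A_t\|$ as $t\to\infty$ is invertible, and $\|A_t\|\,\|A_t^{-1}\|$ is therefore bounded.
It follows that the generator of $A_t$ is diagonalizable and that its eigenvalues share one real part $-\gamma<0$.

The closure $\mathbb G$ of $\{O_t=e^{\gamma t}A_t\}$ is thus a compact group, and each of its elements is a limit of $O_{t_n}$ with $t_n\to\infty$.
Lemma~\ref{lem:lead} shows that $q_\sigma(OX)$ is a multiple of $\Tr X^2$ for every $O\in\mathbb G$.
Take $O=\id$, and compare the Pauli matrices $\sigma_x$ and $\sigma_z$ on two eigenvectors of $\sigma$.
This gives $1/(\lambda_i+\lambda_j)=(1/\lambda_i+1/\lambda_j)/4$, hence $\lambda_i=\lambda_j$ and $\sigma=\openone/m$.
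Every $O\in\mathbb G$ is then a multiple of an orthogonal map, and it is orthogonal because $\mathbb G$ is compact.
Lemma~\ref{lem:group} yields $O_t=\Ad_{e^{-\ii Ht}}$, and the restriction is of type (a).

\paragraph{Step 4 ($R$ is the whole space for $m\ge2$).}
Fix $t>0$, and let $\calK$ be the Kraus span of $\Phi_t$.
The restricted channel has a positive-definite Choi matrix, and the restrictions $K|_R$ with $K\in\calK$ therefore exhaust the operators on $R$.
If $K|_R$ is singular, Lemma~\ref{lem:jump} shows that the range of $K$ lies in $R$.
Such $K$ span $\calK$, because they include the kernel of the restriction map and the preimages of all matrix units.
Hence every output of $\Phi_t$ is supported in $R$.
Since $e^{t\calL}$ is an invertible linear map, $R=\bbC^N$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}
Let $\Phi$ be the channel with the largest of the three rates.
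It suffices to show that $\Phi$ is depolarizing.
The other two channels are positive multiples of $\Phi+s_1\id$ and $\Phi+s_2\id$, with distinct $s_1,s_2>0$.

If $\Phi$ has a pure output, it fixes that state, because it contains the identity channel with positive weight.
Proposition~\ref{prop:pure} and $\openone\in\calK$ then give $\openone=\alpha UK_\eta+e_0a^\dagger$ with $a\perp e_0$.
This forces $\alpha=1$ and $UK_\eta=\openone$, hence $\Phi=\id$.
We assume from now on that $\Phi$ has no pure output.

\paragraph{Step 1 (dependence on the rate).}
Fix $\psi$, and note that $\psi\in\supp\rho$.
Let $\mathfrak H$ be the space of Hermitian matrices whose compression to $\ker\rho$ vanishes, with the inner product $\Re\Tr\rho SS'$, and take $S_v\in\mathfrak H$.
The map $\Gamma S=S\psi$ sends $\mathfrak H$ onto the real Euclidean space $\mathcal T=\mathbb R\psi\oplus\psi^\perp$ of dimension $2N-1$.
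Put $\Xi=\Gamma\Gamma^{\!\top}>0$ and $z(v)=S_v\psi-v$.
For the map $\Phi+s\,\id$, the expression maximized in \eqref{eq:var} is
\[
g_\psi(v)-\|S-S_v\|^2+s|v|^2-s\,|\Gamma(S-S_v)+z(v)|^2 ,
\]
and its maximum is $g_\psi(v)+s|v|^2-\langle z(v),(s^{-1}+\Xi)^{-1}z(v)\rangle$.
The hypothesis therefore gives
\begin{equation}
\langle z(v),(s_j^{-1}+\Xi)^{-1}z(v)\rangle=c_j(\psi)\,|v|^2,\qquad j=1,2,
\label{eq:cj}
\end{equation}
and the functions $c_j\ge0$ are continuous by Lemma~\ref{lem:jump}.

\paragraph{Step 2 ($c_1$ is not identically zero).}
Otherwise $S_v\psi=v$ for all $\psi$ and $v$.
Let $\psi$ maximize $f=\psi^\dagger\Phi(P)\psi$, and follow a great circle $\psi_\epsilon$ with unit velocity $w_\epsilon$ as in Appendix~\ref{app:pure}.
For every $\epsilon$ we have $f'=4\Re w_\epsilon^\dagger\rho_\epsilon\psi_\epsilon$.
Stationarity gives $\rho\psi=f\psi$, and then $w^\dagger\dot\rho_w\psi=f+w^\dagger\rho w$.
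Hence $f''(0)=8\,w^\dagger\rho w$.
At a maximum this forces $\rho=P$, which we have excluded.
The set $\Omega=\{\psi:c_1(\psi)>0\}$ is therefore open and nonempty.

\paragraph{Step 3 (the form of the output).}
Let $\psi\in\Omega$.
Then $z$ is injective, $c_2>0$, and the range of $z$ is a hyperplane of $\mathcal T$.
By \eqref{eq:cj}, the quadratic form
\[
F=c_2(s_1^{-1}+\Xi)^{-1}-c_1(s_2^{-1}+\Xi)^{-1}
\]
vanishes on this hyperplane, and it has rank at most two.
On each eigenspace of $\Xi$ it is a multiple of the identity, and because $s_1\ne s_2$ this multiple is zero for at most one eigenvalue.
An eigenspace of dimension at least two meets the hyperplane, and $F$ vanishes on it.
Hence $\Xi$ has exactly one repeated eigenvalue $1/b$, and its multiplicity is at least $2N-3$.

For any $x>0$, the multiplicity of $1/x$ in $\Xi$ is the nullity of the form $\Tr(\rho-xP)S^2$ on $\mathfrak H$.
Let $\nu_1\le\dots\le\nu_k$ be the eigenvalues of $\rho-xP$ on $\supp\rho$, where $k\ge2$.
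Interlacing gives $\nu_2>0$.
With $\nu_j=0$ for $j>k$, the form is $\frac12\sum_{i,j}(\nu_i+\nu_j)|S_{ij}|^2$, and its nullity is
\begin{equation}
0\ \text{ if }\nu_1>0,\qquad 1+2(N-k)\ \text{ if }\nu_1=0,\qquad 2\,\#\{j:\nu_j=-\nu_1\}\ \text{ if }\nu_1<0 .
\label{eq:null}
\end{equation}
At $x=b$ the second case would require $k=2$.
But then $\rho-P$ is traceless and nonzero on a plane, and the third case at $x=1$ gives another repeated eigenvalue.
The third case therefore holds at $x=b$, with $N-1$ indices $j$.
Thus $\rho$ has full rank and
\begin{equation}
\rho=bP+c\,\Sigma,\qquad \Sigma=\openone-2\chi\chi^\dagger,\qquad b+(N-2)c=1,
\label{eq:form}
\end{equation}
where $b,c>0$ and the unit vector $\chi$ may depend on $\psi$.

\paragraph{Step 4 (a conserved quantity).}
Put $u=\rho^{-1}\psi$ and $a=1/\psi^\dagger\rho^{-1}\psi\in(0,1)$.
The matrix $\rho-aP$ is positive semidefinite with kernel $\bbC u$.
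By \eqref{eq:null}, $1/a$ is the one remaining eigenvalue of $\Xi$, and its eigenvector is $\Gamma(uu^\dagger)=u/a$.
Thus $F$ has rank one, and its vanishing on the range of $z$ gives $\Re u^\dagger z(v)=0$.
The derivative of $\psi^\dagger\rho^{-1}\psi$ along $v$ is
\[
2\Re u^\dagger v-u^\dagger\dot\rho_vu=-2\Re u^\dagger z(v)=0 .
\]
After shrinking $\Omega$ to a connected open set, $a$ is constant.

Let $m=\psi^\dagger\Sigma\psi$.
From \eqref{eq:form}, $\det(\rho-xP)=-c^{N-1}[c+(b-x)m]$, and this vanishes at $x=a$.
Hence $c=(a-b)m$ and $\det\rho=-c^{N-1}am$.
In particular $m<0$, and
\begin{equation}
[\,1-a-(N-2)c\,]\det\rho=a\,c^N .
\label{eq:det}
\end{equation}

\paragraph{Step 5 (the input is an eigenvector of the output).}
Suppose that $(\openone-P)\rho\psi\ne0$ on a nonempty open subset of $\Omega$.
The identity $(\rho-bP)^2=c^2\openone$ gives $(\openone-P)\rho^2\psi=b\,(\openone-P)\rho\psi$, and $b$ and $c$ are rational functions there.
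Extend $c$ to unnormalized vectors by $\hat c(x)=|x|^2c(x/|x|)$, which is rational in $(x,\bar x)$.
Since $N\ge3$, Eq.~\eqref{eq:form} shows that $\hat c$ is an eigenvalue of $\Phi(xx^\dagger)$.
It is thus a root of a monic polynomial over the unique factorization domain $\bbC[x,\bar x]$, and it is itself a polynomial, homogeneous of degree two.
Equation~\eqref{eq:det} becomes the polynomial identity
\[
\ell\,\det\Phi(xx^\dagger)=a\,|x|^2\,\hat c^{\,N},\qquad \ell=(1-a)|x|^2-(N-2)\hat c .
\]
Every irreducible factor of $\ell$ divides $|x|^2$ or $\hat c$, and since $a\ne1$ it divides $|x|^2$ in either case.
The polynomial $|x|^2$ is irreducible, hence $\ell$ and $\hat c$ are multiples of $|x|^2$.

It follows that $c$, $b$ and $m$ are constant on the open subset.
There the tangent vector field $(\openone-P)\rho\psi$ has the constant positive squared length $c^2(1-m^2)$.
By analyticity it has this length on the whole projective space.
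This contradicts the Poincar\'e--Hopf theorem, because $\bbC\mathrm P^{N-1}$ has Euler characteristic $N\ne0$.

Therefore $\psi$ is an eigenvector of $\rho$, and hence of $\Sigma$, throughout $\Omega$.
Since $m<0$, we have $m=-1$ and $\chi\chi^\dagger=P$.
The relations $c=b-a$ and $b+(N-2)c=1$ make $b$ and $c$ constant, and $\Phi(P)=(b-2c)P+c\openone$ on $\Omega$.
An open set of pure states spans all matrices, and $\Phi$ is depolarizing. \hfill$\square$

\end{document}
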